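# A Threshold for the Value of Measurements in Single-Channel Attacks Subject to Detection Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the attack design problem of Chen, Kar, and Moura, in which an attacker steers a linear Gaussian system toward a target while keeping the bias of the Kalman filter innovation below a bound. We ask how much the attacker gains by reading the sensors. We consider one attack channel, a constant cost weight, and a target for which the best constant attack exceeds the bound. Under nondegeneracy conditions, we find a critical excess that does not depend on the bound. At or above it, no causal attack has a lower long-run average cost than a blind attack that ramps up to a constant. Below it, some causal attack does. The critical excess is finite if and only if an explicit scalar transfer function has a positive real nonminimum-phase zero. For single-sensor systems with such a zero and nonresonant unstable zeros, the re-planning algorithm that Chen, Kar, and Moura state to be optimal has the blind average cost at every positive excess. Their optimality theorem therefore fails below the critical excess, by a factor that is unbounded over scalar plants. Finally, for sensor attacks on LQG-controlled scalar plants with pole $\lambda>1$, their windowed algorithm has cost $\Theta(N+\lambda^{2(N-W)})$ for horizon $N$ and window $W$.

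## I. Introduction

An attacker against a cyber-physical system (CPS) may be able to alter signals, to read them, or to do both. These abilities call for different defenses, and the distinction is a standard way to classify attacks [2]. A bias injection attack reads nothing and slowly raises a false signal to a constant level [2]. Attackers with control objectives instead feed back their own estimate of the state [1], [3].

Chen, Kar, and Moura [1] minimize the expected squared distance from a target state, subject to a bound $\delta$ on the squared innovation bias at every time. Such a bound limits the alarm probability of a $\chi^2$ detector [4]. For $\delta=0$, they derive a linear feedback. For $\delta>0$, they give two algorithms. Algorithm 1 re-solves an open-loop problem at each step and is stated to be optimal [1, Theorem 2]. Algorithm 2 plans over a window of $W$ steps, and its optimality gap is studied by simulation. More recent work designs stealthy attacks under a likelihood-based criterion in place of a hard bound [5].

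This paper determines how far the results for $\delta>0$ can be improved when the attacker has one channel and the target is out of reach. Let $r>0$ be the amount by which the best constant attack exceeds the largest admissible one. Under the conditions of Section II, we prove the following.

1. *A lower bound for all attacks.* There is a number $r_c$, independent of $\delta$, such that a blind attack has optimal long-run average cost if and only if $r\ge r_c$. If the relevant forecast of the noise is not identically zero, then $r_c>0$, and $r_c$ is finite exactly when a certain transfer function has a positive real nonminimum-phase zero (Theorems 1 and 2).
2. *The exact average cost of Algorithm 1.* With one sensor, such a zero, and nonresonant unstable zeros, Algorithm 1 has the blind average cost for every $r>0$ (Theorem 3). For $0<r<r_c$, it loses the whole value of its measurements, and [1, Theorem 2] is false. The ratio to the optimal cost is unbounded over scalar plants (Theorem 4).
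3. *The cost of Algorithm 2.* For a sensor attack on an LQG-controlled scalar plant with pole $\lambda>1$, Algorithm 2 is within a constant factor of optimal if and only if $W\ge N-\log N/(2\log\lambda)-O(1)$ (Theorem 5).

The finiteness of $r_c$ may be unexpected. Gaussian noise is unbounded, so it sometimes pushes the state far past any target, and the attacker would then like to ease off. With a real zero $\lambda>1$, however, the attacker can ease off only by spending a reserve. Holding the reserve costs accuracy, and the reserve grows by at most a factor $\lambda$ per step. For a distant target, no reserve is worth holding. Algorithm 1 assumes that no more noise will arrive, so it gives up the reserve even for a near target, and it cannot rebuild it.

Algorithm 1 is an instance of open-loop feedback control, which is never worse than open-loop control but need not be optimal [6]. Reference [7] computes regions in which certainty equivalence is optimal under bounded disturbances. Reference [8] bounds its loss in smooth unconstrained problems, and [9] studies performance gaps under action-dependent observations. The deterministic restrictions imposed by real unstable zeros and by saturated unstable modes are classical [10], [11]. Receding-horizon control has been analyzed for unreachable setpoints [12] and near the boundary of the viability kernel [13]. To our knowledge, neither the threshold $r_c$ nor the loss of the entire value of feedback in Theorem 3 appears in earlier work.

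Section II gives the model. Section III proves the lower bound, and Section IV analyzes re-planning. Section V treats scalar plants, and Section VI concludes. The lemmas are proved in the appendix.

## II. Background

### A. Notation

We identify a kernel $(H_k)$ with $H(q)=\sum_kH_kq^k$, where $q$ is the unit delay. We write
$$(H*f)_t=\sum_kH_kf_{t-k},\qquad (H^\star f)_t=\sum_kH_k^Tf_{t+k}.$$
If $H$ is scalar and rational, with no zero or pole on $|q|=1$, then $H^{-1}$ denotes the Laurent expansion of $1/H$ on that circle. Its coefficients decay exponentially in both directions. The letters $c,c'$ denote positive constants that may change from line to line and do not depend on the horizon or the window. The number $\kappa\in(0,1)$ bounds the decay rates of the system's kernels and stable matrix powers.

### B. System Model

As in [1], the CPS is
$$x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t .$$
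The noises are independent, white, and Gaussian, with positive definite covariances $\Sigma_w,\Sigma_v$. The pair $(A,C)$ is observable, and $(A,B)$ is controllable. The system has run since $t=-\infty$ with a steady-state Kalman filter of gain $K$ and the feedback $u_t=L\hat x_t$. Both $A_c=A+BL$ and $A_f=A-AKC$ are stable.

Let $x_t^0$ and $\nu_t$ be the state and the innovation without attack. The $\nu_t$ are i.i.d. $\mathcal N(0,\Sigma_\nu)$. Let $\mathcal F_t$ be generated by $\{\nu_k:k\le t\}$, and let $z_t=\mathbb E[x_t^0\mid\mathcal F_t]$. Then
$$z_{t+1}=A_cz_t+K\nu_{t+1},\qquad \mathbb E[x_j^0\mid\mathcal F_t]=A_c^{j-t}z_t\quad(j\ge t).$$

### C. Attacker Model

The attack $e_t$ is scalar and vanishes for $t<0$. It shifts the predicted estimate by $a_t$, the prediction error by $d_t$, and the innovation by $\epsilon_t$, where $a_0=d_0=0$ and
$$
\begin{aligned}
\epsilon_t&=Cd_t+\Psi e_t, & x_t&=x_t^0+a_t+d_t,\\
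a_{t+1}&=A_c(a_t+K\epsilon_t), & d_{t+1}&=A(d_t-K\epsilon_t)+\Gamma e_t .
\end{aligned}\tag{1}
$$
Thus $\epsilon=S*e$ and $x-x^0=T*e$ for causal, stable, rational $S$ and $T$, with $T_0=0$.

The attacker reads the unaltered outputs and knows its own effect on them, so its information is $\mathcal F_t$. An attack is *causal* if each $e_t$ is $\mathcal F_t$-measurable, and *blind* if it is deterministic.

We take a constant cost weight $Q\succ0$ and choose coordinates in which $Q=I$ and $\Sigma_\nu=I$. With $b=\sqrt\delta>0$, the problem of [1] is to minimize
$$J_N=\sum_{t=0}^N\mathbb E\|x_t-x^*\|^2\quad\text{subject to}\quad\|\epsilon_t\|\le b\ \text{ a.s.},\quad 0\le t\le N,\tag{2}$$
over causal attacks. Its optimal value is $J_N^*$. The following conditions hold throughout.

**Assumption 1.** $S(1)\ne0$ and $T(1)\neq0$, and the scalar function $\phi(q)=S(1)^TS(q)$ has no zero on $|q|=1$.

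Scale $e$ so that $\|S(1)\|=1$, and choose its sign so that $T(1)^Tx^*\ge0$. Then $\phi(1)=1$, and the largest constant attack that satisfies the bound in steady state is $b$. Define
$$\gamma=\|T(1)\|^2,\qquad r=\frac{T(1)^Tx^*}{\gamma}-b,\qquad j_0=\mathbb E\|x_0^0\|^2+\|bT(1)-x^*\|^2 .$$
The *excess* $r$ is the best unconstrained constant attack minus $b$. The number $j_0$ is the average cost of the constant attack $b$.

**Assumption 2.** The target is out of reach: $r>0$.

With one sensor, a row operation gives
$$\det(I-qA_f)\,S(q)=\det\begin{bmatrix}I-qA&-q\Gamma\\C&\Psi\end{bmatrix}.$$
The zeros of $\phi$ in $0<|q|<1$ are then the reciprocals of the unstable invariant zeros of $(A,\Gamma,C,\Psi)$. For a pure sensor attack, they are the reciprocals of the unstable eigenvalues of $A$.

### D. Planning Algorithms

Fix $2\le W\le N+1$, and let $N_t=\min(N,t+W-1)$. A *plan* at time $t$ is a sequence $e^t$ that agrees with the applied attack before $t$. Its bias and predicted states are
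$$\epsilon^t=S*e^t,\qquad\bar x_j^t=A_c^{j-t}z_t+(T*e^t)_j\quad(j\ge t).$$
The attacker makes any measurable choice of a plan that solves
$$\min\ \sum_{j=t}^{N_t}\|\bar x^t_j-x^*\|^2\quad\text{subject to}\quad\|\epsilon^t_j\|\le b,\quad t\le j\le N_t,\tag{3}$$
and applies $e_t=e^t_t$. Denote the resulting cost by $J_N^W$.

Algorithm 1 of [1] is the case $W=N+1$. Algorithm 2 adds a terminal constraint built from the least achievable future bias energy. We consider Algorithm 2 only with one sensor and $\Psi\ne0$. The bias can then be set to zero at every step, so the terminal constraint is vacuous and Algorithm 2 is exactly (3).

### E. Problem Statement

We first determine when a blind attack attains the limit of $J_N^*/N$. We then compare Algorithm 1 with this limit. Last, we ask how short the window of Algorithm 2 can be.

## III. A Lower Bound for All Attacks

Call a process *stationary causal* if it has the form $g_t=f(\nu_t,\nu_{t-1},\dots)$, $t\in\mathbb Z$, with $f$ bounded. Define the Gaussian forecast
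$$\sigma_t=\frac1\gamma\sum_{k\ge1}T_k^TA_c^kz_t ,$$
which measures how far the noise is expected to move the state in the directions that $e_t$ moves it. Define
$$r_c=\sup\big\{\mathbb E[g_0\sigma_0]:\ g\text{ stationary causal},\ \phi*g\ge0,\ \mathbb Eg_0=1\big\}.\tag{4}$$
This number depends on neither $\delta$ nor $x^*$. In particular, a change in the sign of $e$ is undone by the symmetry $\nu\mapsto-\nu$.

**Theorem 1** (Threshold for the Value of Measurements). *The limit $j^*=\lim_N J_N^*/N$ exists. The least long-run average cost of blind attacks is $j_0$, and $e_t=b(1-\beta^t)$ attains it for $\beta<1$ close to $1$. Moreover,*
$$j^*=j_0\ \text{ if } r\ge r_c,\qquad j^*<j_0\ \text{ if } r<r_c .$$

**Theorem 2** (Finiteness of the Threshold). *Suppose $\operatorname{Var}\sigma_0>0$. Then $r_c>0$, and $r_c<\infty$ if and only if $\phi$ has a zero in $(0,1)$.*

When such a zero exists, Theorems 1 and 2 solve (2), to leading order in $N$, for all sufficiently distant targets. The solution is the ramped bias injection of [2], and no use of the measurements improves on it. Without such a zero, measurements lower the average cost however distant the target is.

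We need two intermediate results. The first says that a large attack leaves a lasting trace in the state.

**Lemma 1.** *If $e_k=0$ for $k<0$ and $\|\epsilon_k\|\le b$ for $k<t$, then*
$$|e_k|\le c\big(1+\kappa^{t-k}\|(T*e)_t\|\big)\quad\text{for all }k<t .$$

Call a stationary causal $e$ *feasible* if $\|(S*e)_0\|\le b$ a.s., and let $j(e)=\mathbb E\|x_0^0+(T*e)_0-x^*\|^2$.

**Lemma 2.** *If $e$ is stationary causal and feasible, then for $\beta<1$ close to $1$ the attack $(1-\beta^t)e_t$, $t\ge0$, satisfies the constraints of (2) and costs $Nj(e)+O(1)$. Conversely, any sequence of causal attacks satisfying those constraints has $\liminf J_N/N\ge j(e)$ for some feasible stationary causal $e$. If the attacks are blind, this $e$ can be taken constant.*

*Proof (Theorem 1).* By Lemma 2, $j^*$ exists and equals the infimum of $j(e)$ over feasible stationary causal $e$. The best feasible constant is $b$ because $r>0$. This proves the statement on blind attacks.

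Write $e=b-g$. Stationarity gives $\mathbb E[g_{-k}T_k^Tx_0^0]=\mathbb E[g_0T_k^TA_c^kz_0]$, and $T(1)^T(x^*-bT(1))=\gamma r$. Expanding the square, we obtain
$$j(b-g)=j_0+2\gamma\big(r\,\mathbb Eg_0-\mathbb E[g_0\sigma_0]\big)+\mathbb E\|(T*g)_0\|^2.\tag{5}$$
Since $S*e=bS(1)-S*g$, feasibility is equivalent to
$$\|(S*g)_0\|^2\le2b\,(\phi*g)_0\quad\text{a.s.}\tag{6}$$

Let $r\ge r_c$, and let $b-g$ be feasible. By (6), $\phi*g\ge0$, so $\mathbb Eg_0=\mathbb E(\phi*g)_0\ge0$. If this mean is zero, then $\phi*g=0$ and hence $g=0$. Otherwise, (4) gives $\mathbb E[g_0\sigma_0]\le r\,\mathbb Eg_0$. In both cases, (5) is at least $j_0$.

Let $r<r_c$. Choose $g$ as in (4) with $\mathbb E[g_0\sigma_0]>r\,\mathbb Eg_0$. Adding a small positive constant to $g$ preserves this inequality and bounds $\phi*g$ away from zero. For small $\eta>0$, the process $\eta g$ then satisfies (6), and (5) gives $j(b-\eta g)<j_0$. ∎

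*Proof (Theorem 2).* The choice $g_t=1+\operatorname{sgn}(\sigma_t)/\sum_k|\phi_k|$ shows that $r_c\ge\mathbb E|\sigma_0|/\sum_k|\phi_k|>0$.

*(If)* Let $\phi(\alpha)=0$ with $0<\alpha<1$. The function
$$\varphi(q)=\frac{(1-\alpha)\phi(q)}{q-\alpha}$$
is causal and stable, has no zero on the unit circle, and satisfies $\varphi(1)=1$. For $g$ as in (4), define the *reserve* $s=\varphi*g$. It is stationary causal with mean $1$, and
$$s_{t-1}-\alpha s_t=(1-\alpha)(\phi*g)_t\ge0 .$$
Thus $s_t\ge\alpha^ks_{t+k}$ for all $k\ge0$. Since $s$ is bounded, $s_t\ge0$.

For $i\ge0$, we have $s_0\le\alpha^{-(i+1)}s_{-i-1}$, and $s_{-i-1}$ is independent of $\nu_{-i}$. Apply Jensen's inequality to the probability measure with density $s_0$. For every vector $\omega$,
$$\exp\big(\omega^T\mathbb E[s_0\nu_{-i}]\big)\le\mathbb E\big[s_0\exp(\omega^T\nu_{-i})\big]\le\alpha^{-(i+1)}\exp(\|\omega\|^2/2).$$
Taking $\omega=\mathbb E[s_0\nu_{-i}]$ gives $\|\mathbb E[s_0\nu_{-i}]\|^2\le2(i+1)\log(1/\alpha)$.

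Now $g=\varphi^{-1}*s$, so $\mathbb E[g_0\sigma_0]=\mathbb E[s_0((\varphi^{-1})^\star\sigma)_0]$. Write $((\varphi^{-1})^\star\sigma)_0=\sum_{i\in\mathbb Z}\chi_i^T\nu_{-i}$. The vectors $\chi_i$ decay exponentially and do not depend on $g$. Future innovations are independent of $s_0$, so
$$r_c\le\sqrt{2\log(1/\alpha)}\ \sum_{i\ge0}\sqrt{i+1}\,\|\chi_i\|<\infty .$$

*(Only if)* Suppose $\phi$ has no zero in $(0,1)$. Factor $\phi=q^\ell Z_1Z_2/D$ into real polynomials, where $Z_2$ contains the real zeros greater than $1$ and $Z_1>0$ on $[0,\infty)$. By Pólya's theorem [14, §2.24], $(1+q)^MZ_1$ has positive coefficients for large $M$. Fix $\beta\in(\kappa,1)$, and let
$$h(q)=\frac{(1+q)^MD(q)}{Z_2(q)(1-\beta q)}+\eta .$$
This kernel is causal and summable. The coefficients of $\phi h$ vanish for $k<\ell$ and are at least $c\beta^k-c'|\eta|\kappa^k$ for $k\ge\ell$. For small $|\eta|$, they are therefore nonnegative, and $h(1)=\phi(1)h(1)>0$.

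The Gaussian variable $Y_t=\sum_{k\ge0}h_k\mathbb E[\sigma_{t+k}\mid\mathcal F_t]$ depends on $\eta$ only through the term $\eta\sigma_t$. We can thus choose a small $\eta$ with $\operatorname{Var}Y_t>0$. For $R>0$, let $\iota_t$ be the indicator of $\{Y_t>R\}$, and let $g=h*\iota$. Then $\phi*g\ge0$, and
$$\frac{\mathbb E[g_0\sigma_0]}{\mathbb Eg_0}=\frac{\mathbb E[\iota_0Y_0]}{h(1)\,\mathbb E\iota_0}\ge\frac R{h(1)} .$$
Letting $R\to\infty$ gives $r_c=\infty$. ∎

## IV. Attacks by Re-Planning

In this section, the system has one sensor. We choose the sign of the output so that $S=\phi$. We call the unstable zeros *nonresonant* if no quotient of two distinct zeros of $\phi$ in $0<|q|<1$ is a root of unity. This holds, for instance, if all of them are positive.

**Theorem 3** (Re-Planning Has the Blind Cost). *Suppose that there is one sensor, that $\phi$ has a zero $\alpha\in(0,1)$, and that the unstable zeros are nonresonant. Then Algorithm 1 satisfies*
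$$\lim_{N\to\infty}J_N^{N+1}/N=j_0 .$$
*If also $\Psi\ne0$, then Algorithm 2 satisfies $\liminf_N J_N^{W_N}/N\ge j_0$ for any windows $W_N\to\infty$.*

Theorems 1–3 together describe when Algorithm 1 is asymptotically optimal.

**Corollary 1.** *Under the conditions of Theorem 3, suppose $\operatorname{Var}\sigma_0>0$. Then $0<r_c<\infty$, and the optimality gap of Algorithm 1 is $o(N)$ for $r\ge r_c$ and $\Theta(N)$ for $0<r<r_c$.*

For each such system and each $\delta>0$, there is thus an open set of targets on which [1, Theorem 2] fails. The induction step in its proof exchanges a minimization with the expectation over the next state. That exchange is valid for attacks that may depend on the next state, whereas the plans being minimized over may not.

### A. Infinite Plans

If $S$ contains a delay $q^\ell$, we divide it out for the rest of this section and in Appendices C–E. This only re-indexes the constraints.

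Let $U$ be the space of real sequences spanned by the real and imaginary parts of $k^i\zeta^k$, where $\zeta$ is a zero of $S$ in $|q|<1$ and $i$ is less than its multiplicity. We use three facts.

**(F1)** If $\pi$ and $f$ are bounded and $S^\star\pi=f$ on $[t,\infty)$, then $\pi=(S^{-1})^\star(f1_{[t,\infty)})+\psi$ there, for some $\psi\in U$.

To see this, factor $S=ZS_1$, where the polynomial $Z$ contains the zeros in $|q|<1$. The operator $S_1^\star$ is invertible on bounded sequences on $[t,\infty)$, and $U$ is the solution space of the recurrence $Z^\star\psi=0$.

**(F2)** If $h$ is bounded and supported on $[t,\infty)$, then $S*h$ is orthogonal to $U$. Conversely, if $f$ is summable, supported on $[t,\infty)$, and orthogonal to $U$, then $S^{-1}*f$ is supported on $[t,\infty)$.

The first claim follows from $S^\star\psi=0$. For the second, orthogonality says that $q^{-t}f(q)$ vanishes at the zeros of $S$ in the disc, with multiplicity. Hence $q^{-t}f/S$ is analytic in the disc.

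**(F3)** Every nonzero $\psi\in U$ has finitely many zeros on $[0,\infty)$.

This is the Skolem–Mahler–Lech theorem for recurrences in which no quotient of distinct characteristic roots is a root of unity [15].

An *infinite plan* at time $t$ is a bounded two-sided sequence $e^t$ with $|\epsilon^t_k|\le b$ for all $k$. Given $z_t$, its predicted states $\bar x^t$ are as in Section II-D. We call it *regular* if there is a bounded multiplier $\pi^t$ with
$$\pi^t_k\epsilon^t_k=b|\pi^t_k|,\qquad (S^\star\pi^t)_k=\big(T^\star(x^*-\bar x^t)\big)_k\qquad(k\ge t).\tag{7}$$
We call it *locked* if there is a nonzero $\psi\in U$ with $\psi_k\epsilon^t_k=b|\psi_k|$ for all $k\ge t$. Plans are *consistent* if $e^{t+1}_k=e^t_k$ for all $k\le t$.

**Lemma 3.** *Consider Algorithm 1, or Algorithm 2 with $\Psi\neq0$ and $W_N\to\infty$. Suppose that its cost divided by $N$ tends to $\bar j<\infty$ along a subsequence. Then there is a stationary sequence $(\nu_t,z_t,(e^t_{t+k})_{k\in\mathbb Z})_{t\in\mathbb Z}$, with natural filtration $\mathcal G_t$, such that:*

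1. *$\nu_{t+1}\sim\mathcal N(0,1)$ is independent of $\mathcal G_t$, and $z_{t+1}=A_cz_t+K\nu_{t+1}$;*
2. *the $e^t$ are consistent, uniformly bounded infinite plans, and each is a.s. regular or locked;*
3. *with $e_t=e_t^t$ and $p_0=\mathbb E\|x_0^0-z_0\|^2$, we have $\bar j\ge p_0+\mathbb E\|z_0+(T*e)_0-x^*\|^2$.*

The next lemma is a turnpike property, in the spirit of [12].

**Lemma 4.** *A regular plan has $\pi^t_k\to\gamma r$ as $k\to\infty$. In particular, $\epsilon^t_k=b$ for all large $k$.*

The last lemma shows that a finite spell of small noise locks the plan exactly.

**Lemma 5.** *Let $e^0$ be regular for $z_0$. There are $M\ge1$ and $\eta>0$, depending only on $(e^0,z_0)$, with the following property. If $e^0,\dots,e^M$ are consistent and regular, and $|\nu_t|\le\eta$ for $1\le t\le M$, then $e^M$ is locked.*

### B. Proof of Theorem 3

*Upper bound.* We recall the standard argument for open-loop feedback [6]. In Algorithm 1, the plan $e^t$ minimizes the conditional expected total cost given $\mathcal F_t$ among all feasible continuations fixed at time $t$. The plan $e^{t-1}$ is one such continuation. The expected total cost of the current plan therefore does not increase with $t$. At $t=0$, it is at most the cost of the blind ramp, which is $Nj_0+O(1)$.

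*Lower bound.* We may assume that the lower limit $\bar j$ is finite. Take the stationary sequence of Lemma 3, and let $\mathcal L_t$ be the event that $e^t$ is locked.

Suppose $e^t$ is locked by $\psi$, and let $t'\ge t$. By (F2),
$$\sum_{k\ge t}\psi_k(\epsilon_k^{t'}-\epsilon^t_k)=0 .$$
Every term is nonpositive, so
$$\epsilon^{t'}_k=\epsilon^t_k\quad\text{whenever }k\ge t\text{ and }\psi_k\ne0.\tag{8}$$
In particular, $e^{t'}$ is locked. The events $\mathcal L_t$ increase with $t$ and have equal probability, so they coincide a.s.

Outside $\mathcal L_0$, all plans are therefore a.s. regular and not locked. Condition on $\mathcal G_0$. This fixes $M$ and $\eta$ in Lemma 5, and the event $|\nu_1|,\dots,|\nu_M|\le\eta$ has positive conditional probability. On that event, $e^M$ would be locked. It follows that $\mathbb P(\mathcal L_0)=1$.

By (8) and (F3), the applied bias $\epsilon_k=\epsilon^k_k$ equals $\epsilon^0_k$ for all large $k$. Applying $S^{-1}$ gives $e_k-e_k^0\to0$ a.s., and this difference is uniformly bounded. Since $e_k^0$ is $\mathcal G_0$-measurable,
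$$\mathbb E[e_0\sigma_0]=\mathbb E[e_k\sigma_k]=\mathbb E\big[e^0_k\,\mathbb E[\sigma_k\mid\mathcal G_0]\big]+o(1)\longrightarrow0 .$$
Thus $g=b-e$ has $\mathbb E[g_0\sigma_0]=0$, and $\mathbb Eg_0=\mathbb E[b-\epsilon_0]\ge0$. The expansion (5) applies to the right side of part 3 of Lemma 3, with $\mathcal G_t$ in place of $\mathcal F_t$. It gives $\bar j\ge j_0$. ∎

## V. Examples

### A. An Unbounded Gap for Algorithm 1

We state this example without rescaling $e$. Let
$$A=-1,\quad B=C=\Psi=Q=\delta=1,\quad\Gamma=-3,\quad\Sigma_w=\tfrac14,\quad\Sigma_v=\tfrac12,\quad x^*=3 .$$
The prediction error variance is $\frac12$, and $K=\frac12$, $\Sigma_\nu=1$. Let $A_c=\rho\in(-1,0)$. Every such $\rho$ comes from an LQG design: state weight $1$ and input weight $X^2-X$, with $X>1$, give $\rho=-1+1/X$.

**Theorem 4** (Unbounded Cost Ratio). *For this system,*
$$\lim_{N\to\infty}\frac{J_N^{N+1}}{J_N^*}\ge\frac1{180(1-\rho^2)} .$$

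*Proof.* Here $S(q)=(1-2q)/(1+q/2)$, and (1) gives $d_{t+1}=2d_t-\frac52\epsilon_t$. A constant unit bias shifts the state by $\frac52+\frac{\rho}{2(1-\rho)}\in(\frac94,\frac52)$, so the target is out of reach. By Theorem 3, Algorithm 1 has average cost
$$j_0\ge\mathbb Ez_0^2=\frac1{4(1-\rho^2)} .$$

It remains to show $j^*\le45$. The attacker may choose $d_{t+1}$ directly by setting $\epsilon_t=\frac25(2d_t-d_{t+1})$. This is feasible if $|d_t|\le\frac56$ for all $t$. Let $m_t$ be the system's predicted estimate under attack, and let $n_t=m_t+\frac25d_t$. Since $m_{t+1}=\rho(m_t+\frac12\nu_t+\frac12\epsilon_t)$,
$$n_{t+1}=\rho\big(n_t+\tfrac12\nu_t\big)+\tfrac{2-\rho}5\,d_{t+1}.$$
Choose $d_{t+1}=\frac56\operatorname{sgn}(n_t)$, with $\operatorname{sgn}0=1$, and put $\mu=(2-\rho)/6\in[\frac13,\frac12]$. For $y\ge0$, we have $\cosh(y-\mu)\le e^{-\mu}\cosh y+\frac12e^\mu$. As $n_t$ is $\mathcal F_{t-1}$-measurable,
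$$\mathbb E[\cosh n_{t+1}\mid\mathcal F_{t-1}]=e^{\rho^2/8}\cosh(|\rho n_t|-\mu)\le0.82\cosh n_t+1 .$$
Hence $\limsup\mathbb E\cosh n_t\le6$, and $\limsup\mathbb En_t^2\le10$. The state is $n_t+\frac35d_t$ plus an independent centered error of variance $\frac12$. The average cost is therefore at most $\frac12+(\sqrt{10}+\frac72)^2<45$. ∎

### B. The Window Size of Algorithm 2

Consider any scalar plant with $A=\lambda>1$ under a sensor attack, so that $\Gamma=0$ and $\Psi\ne0$. Let $A_c=\rho\in[0,1)$, which covers every LQG design. The target is still out of reach.

**Theorem 5** (Cost of the Windowed Attack). *Uniformly in $2\le W\le N+1$,*
$$J_N^W=\Theta\big(N+\lambda^{2(N-W)}\big).$$

Both the optimal attack and the zero attack cost $\Theta(N)$. The window can therefore be shortened by only $\log N/(2\log\lambda)+O(1)$ steps without an unbounded loss. Even $W=0.99N$ is exponentially worse than not attacking. The constraints hold throughout, so recursive feasibility gives no protection against this failure.

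*Proof.* Use the input $f_t=-K\epsilon_t$, which ranges freely over $[-\bar f,\bar f]$ with $\bar f=|K|b$. By (1),
$$a_{t+1}=\rho(a_t-f_t),\qquad d_{t+1}=\lambda(d_t+f_t).$$
The impulse response from $f$ to $x$ is $h_k=\lambda^k-\rho^k$, $k\ge1$. Put $\bar a=\rho\bar f/(1-\rho)$ and $\bar d=\lambda\bar f/(\lambda-1)$. Then $|a_t|\le\bar a$, and
$$d_{t+1}-\bar d=\lambda(d_t-\bar d)+\lambda(f_t+\bar f)\ge\lambda(d_t-\bar d).\tag{9}$$
By symmetry and Assumption 2, we may write $x^*=\bar a+\bar d+\mu$ with $\mu>0$.

Fix $t<N$, and let $H=N_t-t$. In the optimal plan, let $\xi_k=\bar x^t_{t+k}-x^*$. Half the derivative of the objective with respect to $f_{t+i}$ is
$$G_i=\sum_{k=i+1}^Hh_{k-i}\xi_k .$$
Optimality forces $f_{t+i}=-\bar f$ if $G_i>0$, and $f_{t+i}=\bar f$ if $G_i<0$.

*Lower bound.* We claim that if $z_t\le0$, then
$$f_t=\bar f\quad\text{or}\quad d_{t+1}\ge\bar d+\mu\lambda^{-W}.\tag{10}$$
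Suppose $f_t<\bar f$, so that $G_0\ge0$. Then some $\xi_k$ with $1\le k\le H$ is nonnegative; let $k_0$ be the first such index. Along the plan,
$$\bar x^t_{j+1}=\lambda\bar x^t_j-(\lambda-\rho)\big(\rho^{j-t}z_t+a_j-f_j\big)\ge\lambda\bar x^t_j-(\lambda-1)(\bar a+\bar d).$$
Hence $\xi_k>0$ for $k>k_0$, which gives $G_i>0$ for $k_0\le i<H$.

For $1\le i<k_0$, let $\omega_k=h_{k-i}/h_k$ for $k>i$ and $\omega_k=0$ otherwise. For $k>i$, this equals $\lambda^{-i}\frac{1-(\rho/\lambda)^{k-i}}{1-(\rho/\lambda)^k}$, so $\omega_k$ is nondecreasing. Therefore
$$G_i=\omega_{k_0}G_0+\sum_{k=1}^H(\omega_k-\omega_{k_0})h_k\xi_k>0,$$
because every term is nonnegative and the term $k=1$ is positive.

All planned inputs after $f_t$ thus equal $-\bar f$, and (9) holds with equality at those times. Since $\xi_{k_0}\ge0$,
$$\lambda^{k_0-1}(d_{t+1}-\bar d)=d_{t+k_0}-\bar d\ge\mu .$$
This proves (10).

Let $t_0$ be the number of steps in which the constant input $\bar f$ takes $d$ from $0$ to at least $\bar d+\mu$. We may assume $N\ge t_0$. With probability at least $2^{-t_0}$, the variables $z_0,\dots,z_{t_0-1}$ are all nonpositive. On this event, (10) gives $d_t\ge\bar d+\mu\lambda^{-W}$ for some $t\le t_0$. By (9), $d_N\ge\bar d+\mu\lambda^{N-t_0-W}$. It follows that
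$$\big(\mathbb E|x_N-x^*|^2\big)^{1/2}\ge c\lambda^{N-W}-c' .$$
Every attack also costs at least $N\,\mathbb E|x_0^0-z_0|^2\ge cN$. Together, these give the lower bound.

*Upper bound.* Let $o_t=\max(|d_t|-\bar d,0)$, and suppose $d_{t+1}>\bar d$. By (9), $\xi_k\ge\lambda^{k-1}o_{t+1}-c(1+|z_t|)$. Since $(\lambda-\rho)\lambda^{k-1}\le h_k\le\lambda^k$,
$$G_0\ge c\lambda^{2H}o_{t+1}-c'\lambda^H(1+|z_t|).$$
If $G_0>0$, then $f_t=-\bar f$ and $o_{t+1}=\lambda o_t$. Otherwise, the last inequality bounds $o_{t+1}$. The case $d_{t+1}<-\bar d$ is symmetric, so
$$o_{t+1}\le\max\big\{\lambda o_t,\ c\lambda^{-(N_t-t)}(1+|z_t|)\big\}.$$
Iterating from $o_0=0$ gives $o_j^2\le c\sum_{t<j}\lambda^{2(j-N_t)}(1+|z_t|)^2$. Therefore
$$J_N^W\le cN+c\sum_{j\le N}\mathbb Eo_j^2\le cN+c'\sum_{t<N}\lambda^{2(N-N_t)}=O\big(N+\lambda^{2(N-W)}\big).\qquad∎$$

## VI. Conclusion

For a single-channel attacker with a target out of reach, we found the exact threshold at which measurements stop lowering the long-run average cost. Under our nondegeneracy conditions, it is finite precisely when $\phi$ has a zero in $(0,1)$. In that case, denying the attacker access to the sensors does not change its long-run performance for distant targets. For single-sensor systems with such a zero and nonresonant unstable zeros, Algorithm 1 of [1] is asymptotically optimal only when a blind ramp is as well. On the unstable scalar plants of Section V-B, Algorithm 2 needs almost the entire horizon as its window. We have not treated several attack channels or re-planning with several sensors, and the results of [1] for $\delta=0$ are unaffected.

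## Appendix

### A. Proof of Lemma 1

Let $e'$ equal $e$ before time $t$ and zero from $t$ on. Its bias $\epsilon'$ has norm at most $b$ before $t$, and $\epsilon'_j=CA_f^{j-t}d_t$ for $j\ge t$. By (1) and the stability of $A_c$, we have $\|a_t\|\le c$. Hence $\|d_t\|\le c+\|(T*e)_t\|$. Since $e'=\phi^{-1}*(S(1)^T\epsilon')$, for $k<t$ we obtain
$$|e_k|\le c+c\sum_{j\ge t}\kappa^{j-k}\|d_t\|,$$
which gives the claim. ∎

### B. Proof of Lemma 2

Let $e$ be stationary causal and feasible. For $i\ge1$, the bias of $e1_{[i,\infty)}$ is zero before $i$ and has norm at most $b+c\kappa^{t-i}$ at $t\ge i$. The ramped attack is the mixture $\sum_{i\ge1}(1-\beta)\beta^{i-1}e1_{[i,\infty)}$. For $\beta>\kappa$, its bias therefore has norm at most
$$b(1-\beta^t)+\frac{c(1-\beta)}{\beta-\kappa}\beta^t ,$$
which is at most $b$ for $\beta$ close to $1$. Its state differs from the stationary one by $O(\beta^t)$, so its cost is $Nj(e)+O(1)$.

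For the converse, we may pass to a subsequence along which $J_N/N$ tends to its lower limit, and assume that this limit is finite. Set $e_t=0$ for $t\ge N$. This changes neither the cost nor the biases before $N$. Lemma 1 with $t=k+1$ gives $\sum_k\mathbb Ee_k^2\le cN$.

Let $\theta$ be the shift that replaces each $\nu_k$ by $\nu_{k+1}$, and define
$$\bar e_0=\frac1N\sum_{t=0}^{N-1}\theta^{-t}e_t,\qquad\bar e_t=\theta^t\bar e_0 .$$
Then $\bar e_0$ is $\mathcal F_0$-measurable and bounded in $L^2$, uniformly in $N$. For $H\in\{S,T\}$,
$$(H*\bar e)_0=\frac1N\sum_{t\ge0}\theta^{-t}(H*e)_t .$$
The terms with $t\ge N$ contribute $O(N^{-1/2})$ in $L^2$. Thus $(S*\bar e)_0$ is within $O(N^{-1/2})$ of a random vector of norm at most $b$. By convexity, $j(\bar e)\le J_N/N+o(1)$.

Take a weak $L^2$ limit of $\bar e_0$ along a further subsequence. Continuous convex functionals are weakly lower semicontinuous. The limit process $e$ therefore satisfies $\|(S*e)_0\|\le b$ a.s. and $j(e)\le\liminf J_N/N$. It is bounded because $e=\phi^{-1}*(S(1)^T(S*e))$. If the attacks are blind, each $\bar e_0$ is constant, and so is the limit. ∎

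### C. Proof of Lemma 3

*Bounds on the plans.* The entry $e^t_{N_t}$ does not affect the objective. If it appears in a constraint, that constraint can always be met. We delete this variable and any such constraint, and set $e^t_k=0$ for $k\ge N_t$.

Let $X_t=\|(T*e^t)_{N_t}\|$. On each sample path, the attack that is eventually applied is feasible for (3). Comparing the optimal plan with it gives
$$\mathbb EX_t^2\le cW+c\sum_{j=t}^{N_t}\mathbb E\|(T*e)_j\|^2 .$$
Let $\tau$ be independent and uniform on $\{0,\dots,N-1\}$. Since the total cost is $O(N)$, averaging gives $\mathbb EX_\tau^2\le cW$. For each fixed $i$, with probability tending to one, $t=\tau+i$ satisfies
$$0\le t<N,\qquad X_t\le W,\qquad N_t-t\ge\sqrt W .$$
On this event, for large $N$, Lemma 1 gives
$$|e^t_k|\le c\quad\text{for }k\le t+\tfrac12\sqrt W,\qquad |e^t_k|\le cW\quad\text{for all }k.\tag{11}$$

*The limit.* Move the time origin to $\tau$. By (11), the array of innovations, estimates, and plans is tight in the product topology. Pass to a subsequence that converges in law. The limit is stationary because the laws of $\tau$ and $\tau+1$ differ by $1/N$ in total variation. Part 1 and consistency pass to the limit.

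By Skorokhod's theorem, we may take the convergence to be almost sure. We include the lengths $N_t-t$ and the indicators of the events above among the coordinates. For each $t$, (11) then holds for all large $N$.

Since $W\kappa^{c\sqrt W}\to0$, (11) and dominated convergence let us pass to the limit, at each fixed index, in any finite composition of exponentially decaying convolutions. Hence the limits are uniformly bounded infinite plans. Part 3 follows from Fatou's lemma and the identity
$$\mathbb E\|x_t-x^*\|^2=p_0+\mathbb E\|z_t+(T*e)_t-x^*\|^2 .$$

*Multipliers.* Problem (3) is a convex quadratic program with linear constraints, so it has Lagrange multipliers. Extended by zero, they satisfy (7) with $x^*-\bar x^t$ replaced by its restriction to times up to $N_t$.

Decompose them by (F1) as $\pi^\circ+\psi$. The part $\pi^\circ$ converges at each index to the corresponding bounded sequence for the limit plan. If $\psi$ has a bounded subsequence in the finite-dimensional space $U$, its limit yields (7), and the plan is regular. Otherwise, divide the first equation of (7) by $\|\psi\|$ and pass to a subsequential limit. The plan is then locked. ∎

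### D. Proof of Lemma 4

We omit the superscript $t$. Let $g=b-e$, so that $S*g=b-\epsilon\ge0$. Since
$$x^*-\bar x_j=(x^*-bT(1))+(T*g)_j-A_c^{j-t}z_t$$
and $S(1)=1$, equation (7) becomes
$$\big(S^\star(\pi-\gamma r)\big)_k=\big(T^\star(T*g)\big)_k+O(\kappa^{k-t}).\tag{12}$$
Multiply by $g_k$, and sum over $t\le k\le M$. All sequences are bounded and the kernels decay exponentially. Moving a convolution to the other factor therefore changes each sum by $O(1)$, uniformly in $M$. We obtain
$$\sum_{k=t}^M(\pi_k-\gamma r)(b-\epsilon_k)=\sum_{k=t}^M\|(T*g)_k\|^2+O(1).$$
By (7), $\pi_k(b-\epsilon_k)\le0$. Since $\gamma r>0$, it follows that $\sum_{k\ge t}(b-\epsilon_k)<\infty$. Hence $g_k=(S^{-1}*(b-\epsilon))_k\to0$. The right side of (12) then tends to zero, and (F1) gives $\pi_k\to\gamma r$. ∎

### E. Proof of Lemma 5

For a summable $h$ supported on $[t,\infty)$, equation (7) gives
$$\langle\pi^t,S*h\rangle=\langle x^*-\bar x^t,T*h\rangle .\tag{13}$$
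This quantity is nonpositive whenever $|\epsilon^t+S*h|\le b$.

*The predictions change little.* Let $h=e^{t+1}-e^t$. By Lemma 4, $S*h$ has finite support, so $h$ is summable. Apply (13) to plan $t$ with $h$, and to plan $t+1$ with $-h$. Adding the two inequalities gives
$$\langle\bar x^{t+1}-\bar x^t,T*h\rangle\le0 .$$
For $j>t$, we have $\bar x_j^{t+1}-\bar x_j^t=(T*h)_j+A_c^{j-t-1}K\nu_{t+1}$. The Cauchy–Schwarz inequality then gives $\|T*h\|_2\le c|\nu_{t+1}|$. Consequently,
$$\sup_{j\ge t}\|\bar x^t_j-\bar x^0_j\|\le cM\eta\qquad(0\le t\le M).\tag{14}$$

*Biases with nonzero multipliers do not change.* By Lemma 4, we can choose $M\ge1$ with $\pi^0_k>0$ for $k\ge M$. The set $I=\{k\ge0:\pi^0_k=0\}$ is finite, and $|\pi_k^0|\ge c_0>0$ for $k\ge0$ outside $I$. In the rest of the proof, constants may depend on $(e^0,z_0)$.

We show by induction that $f^t=\epsilon^t-\epsilon^0$ is supported on $I$ for $t\le M$. This is clear for $t=0$. Assume it for $t-1$, and let
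$$\Delta=\sum_{k\notin I}|f^t_k| .$$
By consistency, $f^t_k=f_k^{t-1}$ for $k<t$.

Consider the polyhedron of sequences $f$ supported on $I$ that satisfy
$$f_k=f^{t-1}_k\ \ (k<t),\qquad|\epsilon^0_k+f_k|\le b,\qquad f\perp U .$$
It contains $f^{t-1}$ by (F2). The restriction of $f^t$ to $I$ violates only the last condition, and by at most $c\Delta$, since $f^t\perp U$.

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by the largest constraint violation times a constant that depends only on the coefficient matrix. There is thus an $f$ in the polyhedron with $\|f-f^t\|_1\le c\Delta$, where $c$ can be chosen uniformly in $t\le M$. The difference $f-f^t$ is supported on $[t,\infty)$ and orthogonal to $U$. By (F2), it equals $S*h$, where $h$ is supported on $[t,\infty)$ and $\|h\|_1\le c\Delta$.

Since $\epsilon^t+S*h=\epsilon^0+f$ satisfies the bounds, $\langle\pi^t,S*h\rangle\le0$. On the other hand, for $k\ge0$ outside $I$, the bias $\epsilon_k^0$ is at the bound given by the sign of $\pi^0_k$. Hence
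$$\langle\pi^0,S*h\rangle=\sum_{k\ge0,\ k\notin I}|\pi^0_k|\,|f^t_k|\ge c_0\Delta .$$
Subtracting, and using (13) and (14), we get
$$c_0\Delta\le\langle\bar x^t-\bar x^0,T*h\rangle\le cM\eta\,\Delta .$$
For $\eta<c_0/(cM)$, this forces $\Delta=0$ and completes the induction.

In particular, $\epsilon^M_k=\epsilon^0_k=b$ for all $k\ge M$. The sequence $\psi_k=\alpha^k$ belongs to $U$ and shows that $e^M$ is locked. ∎
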